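# Sharp Convergence Time of Mixed Weighted-Average and Weighted-Median Opinion Dynamics under Partial Inertia

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Mei proved that a fixed network of weighted-average (WA) and weighted-median (WM) individuals always converges when every inertia coefficient lies strictly between 0 and 1, and they characterized consensus. This paper weakens their inertia assumption and determines the worst-case convergence time. Consider $n$ individuals, of whom $m$ are WA with positive weights at least $\alpha$, where $\alpha\le1/2$. Fix $\beta\in(0,1/2]$. Suppose that all inertia coefficients are at most $1-\beta$, and that every walk of $\ell$ nodes using no self-loop meets an individual with inertia at least $\beta$. Then every solution comes within relative error $\varepsilon\le1/4$ of its limit in
$$O\Big(\big(\ell n^2+(n-m+1)\alpha^{-m}\big)\log(1/\varepsilon)\Big)$$
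steps, with a constant depending only on $\beta$. The bound covers both consensus and dissensus limits, and it restricts neither the connectivity nor the weights of WM individuals. Its order is optimal whenever $n\ge7$, $m<n$ and $\ell\le n$. For inertia coefficients in $[0,1)$, one inertial individual on each directed cycle of length at least two is exactly what guarantees convergence for all weights and configurations on a given graph. The consensus criterion remains valid under this condition. We also bound the future movement of a solution by an explicit multiple of its current equilibrium residual.

## 1. Introduction

### 1.1. Background and motivation

A convergence theorem for an opinion model is informative only if the limit is approached within a relevant time. The issue is pressing when weighted averaging [2] and the weighted median [3] operate on one network. Averaging can carry influence through a long chain of weak links. A median individual follows a single opinion at each step, but whose opinion it follows changes with the state. The system is therefore nonlinear, and no single spectral gap describes its speed.

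Cheng and Mei [1, Theorems 10 and 12] analyzed this mixed model when all inertia coefficients lie in $(0,1)$. They showed that every solution converges, and that consensus is guaranteed exactly when no two type-dependent cohesive sets are disjoint. They listed convergence-time estimates as future work. How long can convergence take, and how does the answer depend on the number of WA individuals? Does everyone need inertia? We answer both questions for arbitrary fixed directed networks.

### 1.2. Literature review

**Weighted-median and mixed models.** Convergence and consensus for the pure WM model were established under random asynchronous updates in [4] and in continuous time in [5]. Exponential rates are known for variants in which every individual is anchored to a prejudice [6, 7]. There is no such anchoring here. According to the account in [1], Wu et al. (2025) proved consensus in the mixed model without inertia, under structural conditions that exclude any influence of WM on WA individuals. The criterion of [1] is closely related to the disjoint-dominions criterion for monotone homogeneous maps [8].

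**Nonexpansive iterations.** Lins [9, Theorem 4.2] proved that convergent orbits of piecewise affine nonexpansive maps converge geometrically. This applies to the model of [1] but gives no explicit rate. Baillon and Bruck [10] bounded the residual of averaged iterations by $O(k^{-1/2})$. When all individuals are inertial, their bound and our Theorem 5 together give a time scale $((n-m+1)\alpha^{-m})^2$. This has the right order for $m=0$, but it is the square of the right order once $\alpha^{-m}$ is large.

**Value iteration in games.** A weighted median is a max–min of opinions, so the dynamics is a damped value iteration for a stochastic game. For unichain games with $n$ states, Akian et al. [11] obtained a contraction factor $1-\theta^k$ over $k\le n$ steps, where $\theta\le1/2$. The resulting time bound can be exponential in $n$ even without chance moves. Loff and Skomra [12] gave a smoothed analysis of damped iteration for deterministic games. For simple stochastic games with $r$ coin-toss positions, Ibsen-Jensen and Miltersen [13] showed that $O(2^r\log(1/\varepsilon))$ rounds suffice. Their iterates increase monotonically, and each round solves the deterministic part of the game exactly. Solutions of the opinion model can oscillate, and controlling these oscillations is our main task.

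### 1.3. Statement of contributions

First, under Assumptions (A1)–(A3) below, we prove global exponential convergence on the time scale $\ell n^2+(n-m+1)\alpha^{-m}$, up to a factor depending on $\beta$ (Theorem 7). This order is optimal for $n\ge7$, $m<n$ and $\ell\le n$ (Theorem 10). The quadratic and exponential terms add rather than multiply, and only WA individuals enter the exponent. The setting of [1] is the case $\ell=1$.

Second, we extend the convergence theorem and the consensus criterion of [1] to populations in which the inertial individuals merely meet every directed cycle. This condition is necessary if convergence is required for all weights and configurations on the graph (Corollaries 8 and 9).

Third, we bound all future opinion changes by the current residual (Theorem 5). Given the figures reported in [1], this decides a numerical case left open there.

The proof adapts several known ideas. Comparison with a concave modulus of continuity is familiar from regularity theory [14]. Orbit envelopes are standard in nonlinear Perron–Frobenius theory [15]. Our exit-time estimate combines a loop-free path argument, as in [13], with the gambling argument of [16]. The additional ingredient is a return-time estimate, Lemma 3(b,c), which converts the concavity of the modulus into decay at the optimal rate.

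**Organization.** Section 2 sets up the model. Section 3 proves the upper and lower bounds. Section 4 treats the numerical case, and Section 5 concludes.

## 2. Notation and model setup

### 2.1. Network and local responses

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and let $A=(a_{ij})$ be row-stochastic. The network has an edge $i\to j$ when $a_{ij}>0$. Throughout, walks and cycles in the network are directed and use no self-loops. Write $a_i(S)=\sum_{j\in S}a_{ij}$. Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and $D(x)=\max_i x_i-\min_i x_i$.

A *configuration* declares $m$ individuals to be WA and the other $n-m$ to be WM. The weighted medians of $x$ for individual $i$ are the numbers $\theta$ satisfying
$$a_i(\{j:x_j<\theta\})\le\tfrac12,\qquad a_i(\{j:x_j>\theta\})\le\tfrac12 .$$
They form a compact interval, and $\operatorname{Med}_i(x)$ is its point nearest to $x_i$. The response map is
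$$F_{\mathbf 0,i}(x)=\begin{cases}\sum_j a_{ij}x_j,& i\text{ is WA},\\ \operatorname{Med}_i(x),& i\text{ is WM}.\end{cases}$$

### 2.2. Dynamics and problem statement

For inertia coefficients $\gamma\in[0,1)^n$ and $\Gamma=\operatorname{diag}(\gamma)$, the system is
$$x(k+1)=F_\gamma(x(k)),\qquad F_\gamma(x)=\Gamma x+(I-\Gamma)F_{\mathbf 0}(x).\tag{1}$$
Its equilibrium set $\mathcal E=\{x:F_{\mathbf 0}(x)=x\}$ does not depend on $\gamma$ and contains the constant vectors. The *residual* is $R(x)=\|F_{\mathbf 0}(x)-x\|$. Since $F_\gamma(cx)=cF_\gamma(x)$ for every real $c$, solutions may be rescaled or negated.

The estimates use parameters $\alpha,\beta\in(0,1/2]$ and an integer $\ell\ge1$.

- **(A1)** If $i$ is WA, $j\ne i$ and $a_{ij}>0$, then $a_{ij}\ge\alpha$.
- **(A2)** $\gamma_i\le1-\beta$ for every $i$.
- **(A3)** Every walk $i_1\to\dots\to i_\ell$ contains an individual with $\gamma_i\ge\beta$.

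Assumptions (A1) and (A2) always hold for small enough $\alpha$ and $\beta$. Every system considered in [1] satisfies all three with $\ell=1$ and suitable $\alpha,\beta$.

**Problem statement.** We seek the worst-case decay of $\|x(k)-x^\star\|/D(x(0))$ under (A1)–(A3), where $x^\star$ is the limit. We also ask which placements of inertia guarantee that this limit exists.

## 3. Theoretical analysis

We first represent differences of responses by stochastic matrices and study the associated Markov chains. We then derive the residual bound, the convergence theorem and its corollaries, and the matching lower bounds.

### 3.1. Comparison of two opinion vectors

The choice of index in the next lemma is adapted from the proof of [5, Theorem 8].

**Lemma 1 (Comparison matrix).** *For $x,y\in\mathbb R^n$ there is a row-stochastic matrix $Q(x,y)$ of the following form. Its WA rows are those of $A$. Each WM row $i$ has a single entry $1$, in a column $j$ such that*
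$$y_j\ge \operatorname{Med}_i(y),\qquad x_j\le\operatorname{Med}_i(x),\qquad\text{and either } j=i\text{ or }a_{ij}>0 .$$
*With $P(x,y)=\Gamma+(I-\Gamma)Q(x,y)$,*
$$F_\gamma(y)-F_\gamma(x)\le P(x,y)(y-x).\tag{2}$$

*Proof.* Fix a WM individual $i$. Put $\mu=\operatorname{Med}_i(y)$ and $Y=\{j:y_j\ge\mu\}$. We claim that
$$a_i(Y)\ge\tfrac12,\quad\text{and equality implies } i\in Y.\tag{3}$$
The inequality holds because $\mu$ is a weighted median. In the case of equality, all numbers slightly below $\mu$ are weighted medians too. Since $\mu$ is the one nearest to $y_i$, we get $y_i\ge\mu$.

By symmetry, (3) also holds for $X=\{j:x_j\le\operatorname{Med}_i(x)\}$. If $a_i(X\cap Y)>0$, choose $j\in X\cap Y$ with $a_{ij}>0$. Otherwise $a_i(X)=a_i(Y)=1/2$, and we choose $j=i\in X\cap Y$. In both cases $\operatorname{Med}_i(y)-\operatorname{Med}_i(x)\le y_j-x_j$. This proves (2) in the WM rows. In the WA rows it is an equality. ∎

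Inequality (2) recovers the basic properties established in [1]: $F_\gamma$ is monotone and nonexpansive, and it commutes with the addition of constants. Solutions are therefore bounded. It also shows that, for each fixed $r\ge0$,
$$\max_i\big(x_i(k+r)-x_i(k)\big)\ \text{ is nonincreasing in }k.\tag{4}$$

### 3.2. Exit and return times of climbing chains

**Definition 2 (Climbing chain).** Let $z\in\mathbb R^n$ and $U\subseteq\{i:F_{\mathbf 0,i}(z)>z_i\}$. A *climbing chain* for $(z,U)$ is a Markov chain $X_0,X_1,\dots$ on $\mathcal V$ whose transition matrix at time $r$ is $P(\xi_r,z)$, for some deterministic vectors $\xi_r$. At individual $i$, the chain *rests* with probability $\gamma_i$ and otherwise *moves* according to row $i$ of $Q(\xi_r,z)$. Its exit time is $\tau=\inf\{r:X_r\notin U\}$.

By Lemma 1, a move from a WM member of $U$ strictly increases $z$. A WA member $i$ of $U$ has a neighbor $j$ with $z_j>z_i$. By (A1), a move from $i$ therefore increases $z$ with probability at least $\alpha$. Define
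$$H_q=\frac{(n-m+2)\,\alpha^{-q}}{\beta}\quad(0\le q\le m),\qquad H=H_m .$$
Let $\mathcal R(K,d)$ be the event that either $\tau\le K$, or $X_r=X_{r'}$ for some $0\le r<r'\le K$ with $r'-r\ge d$.

**Lemma 3 (Exit and return).** *Assume (A1) and (A2), allowing any $\beta\in(0,1]$. Every climbing chain, from any starting point, has the following properties.*

*(a) Let $\tau_q$ be the first time at which the chain is outside $U$ or has visited $q+1$ distinct WA individuals. Then $\mathbb E\tau_q\le H_q$. In particular, $\mathbb E\tau\le H$.*

*(b) If $K\ge4n/\beta$ is an integer, then $\mathcal R\big(K,K/(4m+4)\big)$ has probability at least $1/2$.*

*(c) If $K\ge16H_{\lfloor m/2\rfloor}$ is a multiple of $4$, then $\mathcal R(K,K/2)$ has probability at least $1/2$.*

*Proof.* (a) Define a process $G_r$ with $G_0=0$. A rest leaves $G$ unchanged, and a move from a WM individual replaces it by $G+1$. A move from a WA individual replaces it by $(G+1)/\alpha$ if $z$ strictly increases, and resets it to $0$ otherwise.

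Before $\tau_q$, each move increases $G$ by at least $1$ in conditional expectation. Each step is a move with conditional probability at least $\beta$. Hence
$$\mathbb E\,G_{r\wedge\tau_q}\ge\beta\,\mathbb E(r\wedge\tau_q).$$
At any time up to $\tau_q$, all moves since the last reset have increased $z$, so they were made from distinct individuals. At most $n-m$ of these individuals are WM and at most $q$ are WA. Since $\alpha\le1/2$,
$$G_{r\wedge\tau_q}\le(n-m)\alpha^{-q}+\sum_{j=1}^q\alpha^{-j}\le(n-m+2)\alpha^{-q}.$$
Letting $r\to\infty$ proves the bound, and $\tau_m=\tau$.

(b) The *first stay* at an individual consists of the times from the first arrival up to and including the time of the first move from it. Its expected length is at most $1/\beta$. By Markov's inequality, with probability at least $1/2$ the first stays at WM individuals have total length at most $2(n-m)/\beta$. Suppose that this occurs and that $\tau>K$. Let $d\ge0$ be the largest difference between two times in $[0,K]$ at which the chain occupies the same individual.

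Take a time $r\in[0,K]$ that does not belong to a first stay at a WM individual. We claim that $X_{r'}$ is WA for some $r'\in[r-d,r]$. This is clear if $X_r$ is WA. Otherwise the chain moved away from $X_r$ at most $d$ steps earlier and has returned. The intervening moves cannot all increase $z$, so one of them was made from a WA individual.

It follows that $r$ lies at most $2d$ steps after the first visit to some WA individual. There are at most $m(2d+1)$ such times. Thus
$$K+1\le \frac{2(n-m)}\beta+m(2d+1)\le\frac{2n}{\beta}+2md\le \frac K2+2(m+1)d,$$
which gives $d\ge K/(4m+4)$.

(c) Put $q=\lfloor m/2\rfloor$. Apply (a) and Markov's inequality to the chain started at time $0$, and to the chain restarted at time $3K/4$. With probability at least $1-2\cdot4H_q/K\ge1/2$, either $\tau\le K$ or the chain visits $q+1$ distinct WA individuals in each of $[0,K/4]$ and $[3K/4,K]$. Since $2(q+1)>m$, in the latter case some individual is visited in both intervals. ∎

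### 3.3. Envelopes and the equilibrium residual

Climbing chains arise when a future increase of an opinion is traced backward in time. Fix a solution of (1), a time $s\ge0$ and a slope $p>0$. Define
$$z_i=\max_{r\ge0}\big(x_i(s+r)-pr\big).$$
The maximum exists because the solution is bounded. Let $h_i$ be a maximizing $r$, and put $U=\{i:h_i\ge1\}$. For $0\le r\le s$, set
$$u_i(r)=z_i-pr-x_i(s-r)=x_i(s+h_i)-x_i(s-r)-p(h_i+r).\tag{5}$$

**Lemma 4 (Backward tracing).** *Every $i\in U$ satisfies $F_{\mathbf 0,i}(z)>z_i$. From any starting point there is a climbing chain for $(z,U)$ such that $u_{X_{r\wedge\tau}}(r\wedge\tau)$, $0\le r\le s$, is a submartingale.*

*Proof.* Let $i\in U$. Applying $F_{\gamma,i}$ to $x(s+h_i-1)\le z+p(h_i-1)\mathbf 1$ gives
$$z_i+ph_i=x_i(s+h_i)\le F_{\gamma,i}(z)+p(h_i-1).$$
Hence $z_i+p\le F_{\gamma,i}(z)$, which implies $F_{\mathbf 0,i}(z)>z_i$. For $r<s$ put $\xi_r=x(s-r-1)$, and choose the later $\xi_r$ arbitrarily. By (2),
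$$u_i(r)\le F_{\gamma,i}(z)-F_{\gamma,i}(\xi_r)-p(r+1)\le\big(P(\xi_r,z)\,u(r+1)\big)_i .$$
This is the submartingale inequality. ∎

**Theorem 5 (Residual bound).** *Assume (A1), and let $\gamma\in[0,1)^n$ be arbitrary. Every solution of (1) satisfies*
$$\|x(k)-x(0)\|\le(n-m+2)\,\alpha^{-m}\,R(x(0))\qquad(k\ge0).$$

*Proof.* Take $s=0$ and $p>0$ above. The vector $u=z-x(0)$ vanishes outside $U$. Write $R=R(x(0))$ and $Q=Q(x(0),z)$. For $i\in U$,
$$u_i\le F_{\mathbf 0,i}(z)-F_{\mathbf 0,i}(x(0))+R\le(Qu)_i+R .$$
The chain with matrix $Q$ is a climbing chain with no rests, so Lemma 3(a) applies to it with $\beta=1$. Iterating the last inequality until the exit time gives
$$u_i\le R\,\mathbb E\tau\le(n-m+2)\alpha^{-m}R .$$
Now $x_i(k)-x_i(0)\le u_i+pk$. Let $p\to0$, and then apply the result to $-x(k)$. ∎

### 3.4. Global exponential convergence

Assume (A1)–(A3) in this subsection. Define the largest remaining rise of a solution by
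$$\rho(k)=\sup_{r\ge0}\max_i\big(x_i(k+r)-x_i(k)\big).$$
It is nonnegative, and it is nonincreasing by (4). To show that it halves, we compare the increments with the increasing concave function
$$\omega(t)=\frac1{16}\Big(\sqrt{t/H}+\frac{t}{t+L}\Big),\qquad L=\frac{16n}{\beta}.$$
The *excess* at time $k$ is
$$\Delta(k)=\max_{i,\ r\ge0}\big(x_i(k+r)-x_i(k)-\omega(r)\big).$$
The maximum is attained because $\omega$ is unbounded. The excess is nonincreasing, and $0\le\Delta(k)\le\rho(k)$.

The next lemma traces a maximizing increment backward. If the excess has hardly decreased, the trace meets only increments that are almost maximal. When the trace visits one individual at two different times, concavity prevents both increments from being almost maximal. Lemma 3 supplies such visits far apart in time.

We use Ville's inequality: if $Z_r$ is a nonnegative supermartingale with $Z_0\le\delta$, then
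$$\delta\ge B\,\mathbb P\big(\max_r Z_r\ge B\big)\qquad(B>0).\tag{6}$$

**Lemma 6 (Decay of the excess).** *Let $\rho(0)\le1$ and $T_0=2^{25}(\ell n^2/\beta^3+H)$. If $s\ge T_0$ and $\Delta(s)>0$, then there is an integer $K\in[1,T_0]$ such that*
$$\Delta(s-K)-\Delta(s)\ge K/T_0 .$$

*Proof.* Choose $i$ and $h$ with $\Delta(s)=x_i(s+h)-x_i(s)-\omega(h)$. Then $h\ge1$ and $\omega(h)<1$, so $h\le256H$. In each case below we choose $K$ and write $\delta=\Delta(s-K)-\Delta(s)$.

*Case 1: $h\le L$.* Take $K=\ell$. For $0\le r\le K$, put
$$\sigma_j(r)=\Delta(s-K)+\omega(h)-\big(x_j(s-r+h)-x_j(s-r)\big)\ge0 .$$
Start a Markov chain at $X_0=i$, with transition matrix $P\big(x(s-r-1),x(s-r-1+h)\big)$ at time $r<K$. By (2), $\sigma_{X_r}(r)$ is a supermartingale, and its initial value is $\delta$.

For $r<K$, the two increments appearing in $\sigma_j(r)$ and $\sigma_j(r+1)$ have the sum
$$\big(x_j(s-r+h)-x_j(s-r-1)\big)+\big(x_j(s-r-1+h)-x_j(s-r)\big).$$
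This sum is at most $2\Delta(s-K)+\omega(h+1)+\omega(h-1)$. Therefore
$$\sigma_j(r)+\sigma_j(r+1)\ge2\omega(h)-\omega(h+1)-\omega(h-1)\ge\frac{2L}{16(h+L)^3}\ge\frac1{64L^2}.\tag{7}$$
The middle inequality discards the contribution of the concave square-root term.

We claim that, with probability at least $\beta$, $X_{r+1}=X_r$ for some $r<\ell$. Let $\nu$ be the first time with $\gamma_{X_\nu}\ge\beta$. If there is no such repetition, then $X_0,\dots,X_{\ell-1}$ is a walk in the network by Lemma 1. In that event (A3) gives $\nu<\ell$, and $X_{\nu+1}\ne X_\nu$. This has probability at most $1-\beta$, which proves the claim.

By (7), a repetition forces $\max_r\sigma_{X_r}(r)\ge1/(128L^2)$. Inequality (6) now yields
$$\frac\delta K\ge\frac{\beta}{128L^2\ell}=\frac{\beta^3}{2^{15}\ell n^2}\ge\frac1{T_0}.$$

*Case 2: $h>L$.* Take $K=4\lfloor h/8\rfloor$. Then
$$4n/\beta\le h/4\le K\le h/2\le128H\le T_0 .$$
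Apply Lemma 4 at time $s$ with $p=\omega'(h)$, starting the chain at $i$. Put
$$b(t)=\omega(h)+p(t-h)-\omega(t),\qquad \sigma_j(r)=\Delta(s-K)+\omega(h)-ph-u_j(r).$$
The function $b$ is convex and nonnegative, and $b(h)=b'(h)=0$. For $0\le r\le K$, formula (5) gives
$$u_j(r)\le\Delta(s-K)+\omega(h_j+r)-p(h_j+r).$$
Equivalently,
$$\sigma_j(r)\ge b(h_j+r)\ge0.\tag{8}$$
Moreover, $u_i(0)\ge x_i(s+h)-ph-x_i(s)$, so $\sigma_i(0)\le\delta$. Thus $\sigma_{X_r}(r)$, stopped at $\tau\wedge K$, is a nonnegative supermartingale starting from at most $\delta$.

Set
$$d=\begin{cases}K/2,&h\ge64H_{\lfloor m/2\rfloor},\\ K/(4m+4),&h<64H_{\lfloor m/2\rfloor}.\end{cases}$$
By Lemma 3(c) or 3(b), respectively, $\mathcal R(K,d)$ has probability at least $1/2$. On this event there is a time $r\le\tau\wedge K$ with
$$|h_{X_r}+r-h|\ge d/2 .\tag{9}$$
Indeed, if $\tau\le K$, then $h_{X_\tau}=0$ and $h-\tau\ge K$. Otherwise one individual is visited at two times at least $d$ apart. The two corresponding values of $h_{X_r}+r$ differ by at least $d$, so one of them satisfies (9).

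For $|t-h|\le d/2\le h/8$, we have
$$b''(t)\ge2^{-6}H^{-1/2}t^{-3/2}\ge2^{-7}H^{-1/2}h^{-3/2}.$$
By Taylor's formula and convexity, $b(t)\ge2^{-10}d^2H^{-1/2}h^{-3/2}$ whenever $t\ge0$ and $|t-h|\ge d/2$. Combining this with (6), (8), (9) and $K\ge h/4$ gives
$$\frac\delta K\ge\frac{2^{-11}d^2}{KH^{1/2}h^{3/2}}\ge\frac{2^{-13}(d/K)^2}{\sqrt{Hh}}.\tag{10}$$

If $d=K/2$, we use $\sqrt{Hh}\le16H$, and (10) gives $\delta/K\ge2^{-19}/H$. In the other case $h<64\cdot2^{-m/2}H$, so $\sqrt{Hh}\le8\cdot2^{-m/4}H$. Then
$$\frac\delta K\ge\frac{2^{-20}}{(m+1)^2\,2^{-m/4}\,H}\ge\frac{2^{-25}}H,$$
because $(m+1)^22^{-m/4}\le32$ for all $m\ge0$. Both lower bounds are at least $1/T_0$. ∎

**Theorem 7 (Global exponential convergence).** *Consider system (1) under (A1)–(A3), and let*
$$T=2^{29}\left(\frac{\ell n^2}{\beta^3}+\frac{(n-m+1)\,\alpha^{-m}}{\beta}\right).$$
*Every solution converges to an equilibrium $x^\star$, and for all $k\ge0$,*
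$$\|x(k)-x^\star\|\le4e^{-k/T}\operatorname{dist}(x(0),\mathcal E)\le2e^{-k/T}D(x(0)).$$

*Proof.* Put $s_1=\lceil2T_0\rceil$, $K=\lceil4H\rceil$ and $s=s_1+K$, so that $s\le3T_0$. We first prove that every solution satisfies
$$\rho(s)\le\rho(0)/2.\tag{11}$$
This is trivial if $\rho(0)=0$. Otherwise we rescale so that $\rho(0)=1$.

Suppose that $\Delta(s_1)>0$. Apply Lemma 6 repeatedly, going backward from $s_1$ until a time $s'\in[0,T_0)$ is reached. Summing the resulting inequalities gives $\Delta(s')\ge(s_1-s')/T_0>1$, which is impossible. Hence $\Delta(k)=0$ for all $k\ge s_1$.

Now apply Lemma 4 at time $s$ with any $p>0$. For $r\le K$, formula (5) gives $u_j(r)\le1$ for every $j$. If $j\notin U$, then $h_j=0$, and
$$u_j(r)\le x_j(s)-x_j(s-r)\le\omega(K)\le\tfrac14 .$$
Here we used $\Delta(s-r)=0$ and $K\le9H$. The submartingale property and Lemma 3(a) give, for every $i$,
$$u_i(0)\le\tfrac14+\mathbb P(\tau>K)\le\tfrac14+H/K\le\tfrac12 .$$
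Thus $x_i(s+r)-x_i(s)\le\frac12+pr$ for all $r\ge0$. Letting $p\to0$ proves (11).

Nonexpansiveness gives $\|x(r)-x(0)\|\le2\operatorname{dist}(x(0),\mathcal E)$ for every $r$. Iterating (11) for both $x(k)$ and $-x(k)$, we obtain
$$\sup_{r\ge0}\|x(k+r)-x(k)\|\le2\cdot2^{-\lfloor k/s\rfloor}\operatorname{dist}(x(0),\mathcal E)\le4e^{-k/T}\operatorname{dist}(x(0),\mathcal E),$$
since $s/\ln2\le5T_0\le T$. The solution is therefore Cauchy, and its limit is an equilibrium by continuity. Letting $r\to\infty$ proves the first inequality. The second holds because some constant vector lies within $D(x(0))/2$ of $x(0)$. ∎

In particular, for fixed $\beta$, an all-WM population with $\gamma\in[\beta,1-\beta]^n$ converges on the time scale $O(n^2)$, whatever its weights. The same bound holds for a mixed population as long as $\alpha^{-m}\le n$.

### 3.5. Conditions for convergence and consensus

**Corollary 8 (Where inertia is needed).** *Fix a directed graph in which every node has an outgoing edge, and fix $\gamma\in[0,1)^n$. The following statements are equivalent.*

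1. *Every cycle contains an individual with $\gamma_i>0$.*
2. *For every row-stochastic $A$ with this graph and every configuration, all solutions of (1) converge.*

*Proof.* Under statement 1, choose $\beta\le1/2$ no larger than any positive $\gamma_i$ and any $1-\gamma_i$. A walk with $n+1$ nodes contains a cycle, so (A3) holds with $\ell=n+1$. Theorem 7 then applies.

Conversely, suppose that all members of some cycle have zero inertia. Make them WM, and let each give more than half its weight to its successor on the cycle. Their opinions are then permuted cyclically at each step, so they do not converge unless they are initially equal. ∎

Following [1], a nonempty set $S$ is *type-dependent cohesive* if $a_i(S)=1$ for its WA members and $a_i(S)\ge1/2$ for its WM members. For $\varepsilon\in(0,1)$, let $t_\varepsilon$ be the first $k$ with $D(x(k))\le\varepsilon D(x(0))$.

**Corollary 9 (Consensus criterion with a time bound).** *Assume (A1)–(A3). If no two type-dependent cohesive sets are disjoint, then every solution converges to consensus, and*
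$$t_\varepsilon\le\lceil T\ln(4/\varepsilon)\rceil .$$
*Otherwise, all initial conditions in a nonempty open set lead to nonconstant equilibria.*

*Proof.* With Theorem 7 available, the argument of [1] applies. At an equilibrium, the individuals holding the largest opinion form a type-dependent cohesive set. This follows from the averaging equation for WA members and from (3) for WM members. The same holds for the smallest opinion. If no two such sets are disjoint, every limit $x^\star$ is therefore constant, and
$$D(x(k))\le2\|x(k)-x^\star\|\le4e^{-k/T}D(x(0)).$$

For the converse, let $S$ be type-dependent cohesive and $i\in S$. Then $F_{\mathbf 0,i}(x)\le\max_{j\in S}x_j$. This is immediate for WA members. For a WM member, a violation would make $\{j:x_j\ge\operatorname{Med}_i(x)\}$ disjoint from $S$, contrary to (3). So the maximum over $S$ never increases, and by symmetry the minimum never decreases. For disjoint type-dependent cohesive sets $S_-$ and $S_+$, the open condition $\max_{S_-}x_j(0)<\min_{S_+}x_j(0)$ thus produces a permanent gap. ∎

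### 3.6. Matching lower bounds

Each term of the time scale is attained by a simple network. The second network below is the extremal game of [13], with biased weights and an added path of WM individuals.

**Theorem 10 (Optimality).** *Let $n\ge7$, $0\le m<n$, $1\le\ell\le n$ and $\alpha,\beta\in(0,1/2]$, and put*
$$N=\ell n^2+(n-m)\alpha^{-m}.$$
*There is a system satisfying (A1)–(A3) and the consensus criterion with the following property. For every $k\ge0$, some nonconstant $x(0)$ gives*
$$D(x(k))\ge\|x(k)-x^\star\|\ge\tfrac12e^{-320k/N}D(x(0)).$$
*Consequently, for fixed $\beta$ and $\varepsilon\le1/4$, the worst-case value of $t_\varepsilon$ over systems satisfying (A1)–(A3) and the criterion is $\Theta(N\log(1/\varepsilon))$.*

*Proof.* The first inequality holds because the consensus value lies between the smallest and largest entries of $x(k)$. For the second, we use the network corresponding to the larger term of $N$. That term is at least $N/2$.

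*A ring.* Let $a_{i,i+1}=1$, with indices modulo $n$. Both mechanisms return $x_{i+1}$, so the system is linear and any $m$ individuals may be WA. The only type-dependent cohesive set is $\mathcal V$. Give inertia $1/2$ to the individuals $1,\ell+1,2\ell+1,\dots$ and inertia $0$ to the others. Then (A1)–(A3) hold, and the number of inertial individuals is $q=\lceil n/\ell\rceil\le2n/\ell$. Solving the eigenvector equation around the ring shows that every root of
$$\lambda^{n-q}(2\lambda-1)^q=1\tag{12}$$
is an eigenvalue.

Write $\lambda=ve^{\mathrm i\theta}$ with $v\in[1/2,1]$ and $0\le\theta\le2\pi/n<1$. Then
$$|2\lambda-1|^2=(2v-1)^2+4v(1-\cos\theta)\le v^2(1+4\theta^2).\tag{13}$$
The modulus of the left side of (12) is strictly increasing in $v$. It is below $1$ at $v=1/2$, and at least $1$ at $v=1$, strictly so if $\theta>0$. It therefore equals $1$ along a continuous curve $v(\theta)$, with $v(0)=1$ and $v(\theta)<1$ for $\theta>0$.

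Along this curve, $(n-q)\theta+q\arg(2\lambda-1)$ is continuous, vanishes at $\theta=0$, and is at least $n\theta$. It equals $2\pi$ for some $\theta\in(0,2\pi/n]$, which gives a root of (12). By (13), this root satisfies $1\le v^ne^{2q\theta^2}$, so
$$1>v\ge e^{-16\pi^2/(\ell n^2)}\ge e^{-160/(\ell n^2)}.$$
Given $k$, choose an eigenvector $\zeta$ with $\|\zeta\|=1$, with its phase adjusted so that one entry of $\lambda^k\zeta$ equals $v^k$. For $x(0)=\operatorname{Re}\zeta$, we have $x^\star=0$, $\|x(k)\|=v^k$ and $0<D(x(0))\le2$. This proves the claim when $\ell n^2\ge N/2$, which includes the case $m=0$.

*A path with returns.* Let $m\ge1$ and $\eta\in(0,1)$, and give everyone inertia $1/2$. Define the network as follows.

- Individuals $1,\dots,n-m-1$ are WM, with $a_{i,i+1}=1$.
- Individuals $n-m,\dots,n-1$ are WA, with $a_{i,i+1}=\eta$ and $a_{i1}=1-\eta$.
- Individual $n$ is WM, with $a_{nn}=1$.

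Every type-dependent cohesive set contains $n$, so the criterion holds. The system is linear, with matrix $P=(I+A)/2$.

Let $f_i$ be the expected time for the Markov chain $P$ to reach $n$ from $i$. Starting from $1$, the chain needs $\eta^{-m}$ attempts on average to traverse the path. Each attempt takes at least $n-m$ moves, and a move takes two steps on average. Hence $f_1\ge2(n-m)\eta^{-m}$. From any $i<n$, the chain visits $1$ before $n$ with probability at least $1-\eta$. Thus
$$f_i\ge M:=2(1-\eta)(n-m)\eta^{-m}\qquad(i<n).$$
Since $(Pf)_i=f_i-1$ for $i<n$ and $f_n=0$, we get $Pf\ge(1-1/M)f$. If $M\ge1$, the solution with $x(0)=f$ has $x^\star=0$ and
$$\|x(k)\|\ge(1-1/M)^kD(x(0)).\tag{14}$$
For $\eta=\alpha$, Assumptions (A1)–(A3) hold and $M\ge(n-m)\alpha^{-m}\ge2$. The factor in (14) is then at least $e^{-2k/M}$, which proves the claim when $(n-m)\alpha^{-m}\ge N/2$.

The worst-case $t_\varepsilon$ is therefore at least $(N/320)\ln(1/(2\varepsilon))$. Corollary 9 gives the matching upper bound, since $n-m+1\le2(n-m)$. ∎

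With $\eta=\alpha$, the second network has $R(f)=2$ and $\|f-x^\star\|\ge2(n-m)\alpha^{-m}$. Hence the constant in Theorem 5 is optimal within a factor of $3$ for $1\le m<n$.

**Remark 11 (The cost of conversion).** Converting WM individuals to WA preserves a consensus guarantee [1, Remark 13], but it can increase the consensus time exponentially. Take the second network with $m=n-1$ and $\eta=2/3$. If everyone instead uses WM, the criterion holds and $t_\varepsilon=O(n^2\log(4/\varepsilon))$ by Corollary 9. Once individuals $1,\dots,n-1$ are converted to WA, (14) holds with $M=(3/2)^{n-2}$.

## 4. Application to a numerical experiment

Supplementary Section S2.1 of [1] examines a realization with $n=100$ and $m=10$. After 2000 updates in 50-digit arithmetic, it reports
$$D(x(2000))\approx4.85618\times10^{-4}\,D(x(0)),\qquad R(x(2000))<1.1\times10^{-50}\,D(x(0)).$$
The authors leave open whether this solution eventually reaches the tolerance $10^{-4}$.

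The weights in that experiment are row-normalized integers between $1$ and $100$, so (A1) holds with $\alpha=10^{-4}$. The constant in Theorem 5 is then below $10^{42}$. To leave room for rounding, assume only that the exact normalized diameter at step 2000 is at least $4.8\times10^{-4}$ and that the exact normalized residual is at most $10^{-47}$. No opinion can subsequently move by more than $10^{-5}D(x(0))$, so
$$D(x(k))\ge4.6\times10^{-4}\,D(x(0))\qquad(k\ge2000).$$
Subject to the reported figures, which we have not recomputed, this solution converges to dissensus and never reaches the tolerance.

## 5. Conclusion

Under (A1)–(A3) with fixed $\beta$, mixed WA–WM dynamics converges exponentially on the time scale $\ell n^2+(n-m+1)\alpha^{-m}$. This order is attained for $n\ge7$, $m<n$ and $\ell\le n$. The first term is the time needed to damp opinions circulating around long cycles. The second is the time needed for influence to pass through a chain of WA individuals. Convergence and the consensus criterion require inertia only at one individual on each cycle.

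We have not optimized the numerical constant or the power of $\beta$ in Theorem 7. The proof compares a solution with its own time shifts, so it relies on fixed weights, mechanisms and inertia coefficients. Sharp bounds when these vary in time are left for future work.
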